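\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bS}{\bar\Sigma}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fE}{\mathfrak{E}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\fH}{\mathfrak{H}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
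\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\numberwithin{equation}{section}

\title{The missing factor and the optimal intrinsic dimension\\ prefactor for matrix martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal prefactor in Freedman's inequality for self-adjoint matrix martingales, up to a universal constant. For continuous martingales, we prove that the Chernoff bound $e^{-z^2/2}$ at $z$ standard deviations can be replaced by the Gaussian tail probability, in both the ambient-dimension and the intrinsic-dimension inequality. The same holds for bounded increments, with a Bernstein-type correction to the variance. In dimension $d$ and intrinsic dimension $d'$, the resulting prefactor of $e^{-z^2/2}$ has order $\min(d/z,\,d'z)$, and we give matching examples. This answers two questions of Martinez-Taboada and Ramdas: Talagrand's missing factor can be recovered for matrices, even under martingale dependence, and martingales do require a larger prefactor than independent sums.
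\end{abstract}

\section{Introduction}

Matrix martingales appear whenever random matrices are accumulated adaptively, as in sequential covariance estimation, online learning and randomized linear algebra. Let $S_n=\sum_{i\le n}X_i$ be a martingale of self-adjoint $d\times d$ matrices with $\|X_i\|\le c$, and let $V_n=\sum_{i\le n}\E_{i-1}X_i^2$. The basic quantity to control is
\begin{align}\label{eq:prob}
\Pb\big(\exists\, i\le n:\ \lmax(S_i)\ge r,\ \lmax(V_i)\le\sigma^2\big).
\end{align}
Put $z=r/\sigma\ge1$, and suppose for the moment that $c$ is negligible. \citet{tropp2011} bounded~\eqref{eq:prob} by $de^{-z^2/2}$. Building on \citet{minsker2017}, \citet[Theorem 7.1]{mr2026} replaced $d$ by a multiple of $1+N$, where
\begin{align}\label{eq:N}
N:=\tr\min\Big(\frac{r^2}{\sigma^4}\,\E V_n,\ I\Big)\le\min(d,\,d'z^2),\qquad d':=\frac{\tr\E V_n}{\sigma^2}.
\end{align}

\paragraph{Two open questions.}
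\citet{mr2026} end with two problems.
\begin{itemize}
\item \textbf{The inflation.} For independent summands their prefactor has order $d'$, while for martingales it can reach $d'z^2$. Is the loss real, or does it come from the proof?
\item \textbf{The missing factor.} The Gaussian tail $\bar\Phi(z)$ is smaller than $e^{-z^2/2}$ by a factor of order $z$, and scalar inequalities can capture this. Can matrix inequalities?
\end{itemize}

\paragraph{One answer to both.}
We prove that, for universal constants $C$ and $\kappa$, the probability~\eqref{eq:prob} is at most
\begin{align}\label{eq:main}
C\,(1+N)\,\bar\Phi\Big(\frac{r}{\sqrt{\sigma^2+\kappa cr}}\Big).
\end{align}
No commutativity is assumed, and $V_n$ may be random. We also show that the order $\min\{1,N\bar\Phi(z)\}$ is attained. Thus the whole missing factor can be recovered. Of the inflation $z^2$, one factor $z$ is inherent, and the other is exactly the missing factor.

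In one dimension, the continuous case of~\eqref{eq:main} follows from a time change and the reflection principle. A matrix martingale has a matrix-valued clock that need not commute with it, so no such time change is available. We instead construct a new supermartingale, by modifying the variational formula for the trace exponential.

\section{Related work}

\paragraph{Freedman-type inequalities for matrices.}
The ambient-dimension bound is due to \citet{oliveira2009} and \citet{tropp2011}. See \citet{howard2020} for a general framework and \citet{maitre2025} for continuous time. Intrinsic-dimension versions were given by \citet{hsu2012}, \citet{minsker2017} and \citet{mr2026}, and the last two are the closest to this work. \citet{kroshnin2024} allow unbounded increments, and \citet{tropp2026} compares a matrix martingale with a Gaussian matrix using finer covariance information. All of these results rest on the trace exponential and have tails of Chernoff type.

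\paragraph{The missing factor.}
For scalars, Gaussian-tail refinements were obtained by \citet{pinelis1994} and \citet{talagrand1995} under independence, and by \citet{bentkus2004} and \citet{pinelis2006} for martingales. We know of no earlier result of this kind for general matrix martingales.

\paragraph{Borrowed ideas.}
Our proof follows the special function method of \citet{burkholder1984}. Bounding a matrix process by a monotone process of small trace is in the spirit of the projections of \citet{cuculescu1971}. One term of our potential is modeled on the skew information of \citet{wigner1963}. The passage to discrete time is a Skorokhod embedding, and the lower bound uses the restarting idea of \citet{page1954}.

\section{Background}

\paragraph{Notation.}
Matrices are complex, $\preceq$ is the Loewner order, and $\re M=(M+M^*)/2$. Scalars are identified with multiples of $I$. We write $\|\cdot\|$ for the operator norm, and $|\cdot|$ and $\la\cdot,\cdot\ra$ for the Euclidean or Hilbert--Schmidt norm and inner product. The symbol $\lesssim$ and the letter $C$ hide constants that never depend on the dimension. The quadratic variation $V_t$ of a continuous local martingale $S_t$ is the continuous increasing matrix process with $V_0=0$ for which $S_t^2-V_t$ is a local martingale.

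\paragraph{The Laplace transform method.}
We use the following consequences of the concavity theorem of \citet{lieb1973}; see \citet{tropp2011} and \citet[Lemma 3.1]{maitre2025}.

\begin{fact}\label{fact:lieb}
If $Z_i$ are adapted and self-adjoint with $\E_{i-1}e^{Z_i}\preceq I$, then $\tr\exp(\sum_{i\le n}Z_i)$ is a supermartingale. If $\|X_i\|\le c$, so is $\tr\exp(\theta S_n-\psi(\theta)V_n)$ for $\theta\ge0$, where $\psi(\theta)=(e^{c\theta}-c\theta-1)/c^2$. The second derivative of $M\mapsto\tr e^M$ in a self-adjoint direction $X$ is at most $\tr(e^MX^2)$.
\end{fact}

The next fact is what the proof of \citet[Theorem 7.1]{mr2026} establishes. It follows from Markov's inequality for $1+\tr(e^M-I+\min(-M,I))$ and the trace Jensen inequality.

\begin{fact}\label{fact:mr}
Let $M$ be a random self-adjoint $d\times d$ matrix with $\E\tr e^M\le d$ and $\E M\preceq0$. Then $\Pb(\lmax(M)\ge x)\le2\,(1+\tr\min(-\E M,I))\,e^{-x}$ for $x\ge0$.
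\end{fact}

\paragraph{The Hilbert transform.}
The weights below are dilates of a single Muckenhoupt $A_2$ weight, so the theorem of \citet{hmw1973} applies to them.

\begin{fact}\label{fact:hmw}
The Hilbert transform is bounded on $L^2\big(\R,(1+\log^2|ay|)^{-1}dy\big)$, uniformly in $a>0$.
\end{fact}

\paragraph{The $s$ and $J$ functions.}
Let $s(u)=1/(1+e^{-u})$ and $\bar s=1-s$. Then $s'=s\bar s$ and $\bar s(x+v)\le e^{|v|}\bar s(x)$. The function $h=2s\bar s^2$ is a probability density with mean $-1$. For $w\ge1$, let
\[
J(\tau,w)=w+\tau-\frac{(w-\tau)^2}{2(w+\tau)}\quad(\tau\ge0),\qquad J(\tau,w)=\frac{w+5\tau}{2}\quad(\tau<0).
\]
Given a matrix $W\succeq I$, put $J_\tau=J(\tau,W)$, $D_\tau=(W-\tau_+)(W+\tau_+)^{-1}$ and $P_\tau=I-D_\tau$. Differentiation gives
\begin{align}
\partial_\tau J_\tau&=T_\tau:=\tfrac12\big(I+(I+D_\tau)^2\big),&\partial_WJ_\tau[E]&=\tfrac12(E+P_\tau EP_\tau),\label{eq:dJ}\\
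\partial_\tau D_\tau&=-(I-D_\tau^2)/(2\tau),&\partial_WD_\tau[E]&=P_\tau EP_\tau/(2\tau),\label{eq:dD}
\end{align}
where the second line is for $\tau>0$. Moreover $\|D_\tau\|\le1$, $\|\partial_\tau D_\tau\|\le2/(1+\tau_+)$, $\frac12\preceq T_\tau\preceq\frac52$ and $J_\tau\preceq W+\tau$. For $\tau\ge0$ we also have $J_\tau\succeq\tau/2$.

\section{Master theorem}\label{sec:master}

The master theorem bounds the whole path of the martingale in the Loewner order. This form is stronger than a tail bound, and it is the one that can be proved by induction.

\begin{theorem}\label{thm:master}
There are universal constants $\tau_*\ge6$ and $C_*$ with the following property. Let $S_t$ be a continuous self-adjoint matrix martingale with $S_0=0$ and $V_\infty\preceq2(L-1)$. Put $W_t=L-V_t/2$ and $N=\tr\min(\E V_\infty,I)$. For every $\tau\in[\tau_*,L-2]$ there is an adapted, right-continuous, nondecreasing step process $H_t$, with $H_0=0$ and finitely many jumps, such that
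\begin{align}\label{eq:master}
S_t-2L+J(\tau,W_t)\preceq H_t\quad\text{for all }t,\qquad \E\tr H_\infty\le C_*N\sqrt{\tau/L}\;e^{\tau-L}.
\end{align}
\end{theorem}

The factor $\sqrt{\tau/L}$ is the missing factor. We first set up the potential that produces it.

\paragraph{The potential.}
Let $\delta=1/1000$. Take constants $K,C_0\ge1$ and $\tau_0\ge4K$, and define
\[
\nu(u)=1+(u-\tau_0)_+,\qquad m(\tau_0)=0,\qquad m'(u)=C_0\,\nu(u)^{-1-\delta}-\frac{\one_{u\ge\tau_0}}{2u}.
\]
Thus $0\le m(u)+\frac12\log(u/\tau_0)\le C_0/\delta$ for $u\ge\tau_0$. A \emph{state} is a triple $(Z,W,Y)$ of self-adjoint matrices with $W\succeq I$ and $Y\succeq0$. For $\rho\succeq0$, put $\Sigma_u=\rho(\rho+e^{-u})^{-1}$, $\bS_u=I-\Sigma_u$ and $A_u=e^{-u/2}\Sigma_u$. Define
\begin{align}
F(\rho)&=\tr(Z\rho)+\int_\R\tr\big[(J_u+m(u))A_u^2\big]du+\int_\R\frac{\tr(Y\Sigma_u)}{1+u^2}\,du+K\Psi(\rho),\label{eq:F}\\
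\Psi(\rho)&=\int_{\tau_0}^\infty e^{-u}\tr\big(\Sigma_u^2D_u\Sigma_u^2D_u\big)\,du.\nonumber
\end{align}
This function is continuous, $F(0)=0$, and it is smooth for $\rho\succ0$. For such $\rho$ we write $\Lambda=-\log\rho$. We have
\[
\partial_\rho\Sigma_u[R]=e^u\bS_uR\bS_u,\qquad\partial^2_\rho\Sigma_u[R,R]=-e^u\cH_u,\qquad\cH_u:=2e^u\bS_uR\bS_uR\bS_u\succeq0.
\]
Also $A_u^2=-\partial_u(e^{-u}\Sigma_u)$, so that $\int A_u^2du=\rho$. Integrating by parts in $u$ gives, for any $\tau\in\R$,
\begin{align}
\nabla F&=Z+J_\tau+\int_\R\big(\bS_uT_u\bS_u-\one_{u<\tau}T_u\big)du+\int_\R m(\Lambda+v)h(v)\,dv+B+K\nabla\Psi,\label{eq:grad}\\
\partial_\rho^2F[R,R]&=-\int_\R\tr\Big[\Big(T_u+m'(u)+\frac{e^uY}{1+u^2}\Big)\cH_u\Big]du+K\,\partial_\rho^2\Psi[R,R],\label{eq:hess}
\end{align}
where
\[
B=\int_\R\frac{e^u\,\bS_uY\bS_u}{1+u^2}\,du\succeq0,\qquad\nabla\Psi=4\re\int_{\tau_0}^\infty\Sigma_u\bS_u\,D_u\Sigma_u^2D_u\,\bS_u\,du.
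\]
Finally, let $\omega(x)=1+|x|+x_+^3$.

\begin{lemma}\label{lem:grad}
For every $\tau\in\R$, with $C$ depending only on $K$,
\[
\tfrac14(\Lambda-\tau)_+-C(\tau-\Lambda)_+^3-CC_0\ \preceq\ \nabla F-\big(Z+J_\tau+m(\Lambda)+B\big)\ \preceq\ C\omega(\tau-\Lambda)+CC_0.
\]
\end{lemma}

\begin{proof}
Test~\eqref{eq:grad} on a unit vector $\xi$. The average of $m$ differs from $m(\Lambda)$ by $O(C_0)$. Let $a=\int_\tau^\infty|\bS_u\xi|^2du=\la\xi,(\Lambda-\tau)_+\xi\ra+O(1)$. The range $u>\tau$ contributes between $a/2$ and $5a/2$ to the first integral, and $O(\sqrt a)$ to $\nabla\Psi$ by Cauchy--Schwarz. The range $u<\tau$ contributes to each of them at most a multiple of
\[
\int_{-\infty}^\tau|\Sigma_u\xi|\,du\le\Big(\int_{-\infty}^\tau(1+\tau-u)^2|\Sigma_u\xi|^2du\Big)^{1/2}\lesssim1+\la\xi,(\tau-\Lambda)_+^3\xi\ra.\qedhere
\]
\end{proof}

The next proposition takes the place of Lieb's theorem. It is deterministic, and is proved in Appendix~\ref{app:drift}. Its hypothesis says that $D_\tau$ is small on the eigenvectors of $\rho$ with eigenvalue near $e^{-\tau}$, except in directions recorded by $Y$.

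\begin{proposition}\label{prop:drift}
There is a universal $K$ such that, for every $C_1$, the following holds once $C_0$ and $\tau_0$ exceed constants depending only on $C_1$. If $\rho\succ0$ and
\begin{align}\label{eq:ap}
\tau D_\tau^2\preceq C_1\big(\tau^\delta+\omega(\tau-\Lambda)+e^\tau\tau^{-2}Y+B\big)\qquad\text{for all }\tau\ge\tau_0,
\end{align}
then for all self-adjoint $X$ and $R$,
\begin{align}\label{eq:drift}
2\tr(XR)+\partial_\rho^2F[R,R]\le\partial_WF[X^2],
\end{align}
with strict inequality when $R\ne0$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:master}]
We use induction on the least integer $q\ge0$ with $L/\tau\le2(5/4)^q$. The base case and the inductive step share one construction, which we describe first.

\paragraph{Reflection.}
Suppose we are given a number $\tau_0$, a closed set of \emph{admissible} states that is stable under decreasing $Z$, and a function $U\ge0$ on that set. Suppose also that $Y_t$ is an adapted nondecreasing step process with finitely many jumps, and that $(S_t-2L,W_t,Y_t)$ is always admissible. Assume the following.
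\begin{enumerate}
\item[(U1)] Locally, $U$ is the restriction of a smooth function. At admissible states $\rho:=\nabla_ZU\succ0$ and $\partial_Z^2U[X,X]\le\partial_WU[X^2]$. Adding $Y'\succeq0$ to $Y$ increases $U$ by at most $\pi\tr Y'$.
\item[(U2)] If $\rho\preceq e^{-\tau_0}$, then $Z+J_\tau\preceq0$.
\item[(U3)] Initially $U=u_0d$ and $\rho=\rho_0I$, with $\rho_0\le e^{-\tau_0}/4$. For every projection $\Pi$ and every $H\succeq0$,
\[
U(S_t-H-2L,W_t,Y_t)\ge u_0\tr\Pi+\rho_0\tr\big[\Pi(S_t-H-CV_t)\big].
\]
\end{enumerate}
Put $a=e^{-\tau_0}/2$ and $Z_t=S_t-H_t-2L$. Keep $H$ constant until $\|\rho\|\ge2a$. At that instant, and after any jump of $Y$, let $H$ jump by running the differential equation $\dot H=(\rho-a)_+$ until $\|\rho\|=3a/2$. Along this flow $\dot U\le-a\tr\dot H\le-a^2/2$, so the flow terminates. Then repeat.

Between jumps, It\^o's formula and (U1) give $dU\le\tr(\rho\,dS)$. Indeed, relative to a scalar clock, the covariation of $S$ has a density $\sum_iX_i\otimes X_i$, and then $W$ has density $-\frac12\sum_iX_i^2$. Since $\rho$ and $V$ are bounded, $\int\tr(\rho\,dS)$ is a martingale. Stop after a fixed number of jumps of $H$, take expectations, and use (U3) with $\Pi$ the spectral projection of $\E V_\infty$ on $[0,1]$. By monotone convergence,
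\begin{align}\label{eq:refl}
\tfrac14e^{-\tau_0}\,\E\tr H_\infty\le C(u_0+\rho_0)N+\pi\,\E\tr(Y_\infty-Y_0).
\end{align}
When the right side is finite, $H$ has finitely many jumps. Otherwise the states just before and just after the jumps would converge to the same admissible state, contradicting the continuity of $\rho$. Hence $\rho\preceq e^{-\tau_0}$ at all times, and (U2) gives the first part of~\eqref{eq:master}.

\paragraph{The case $L\le2\tau$.}
Take $U=\tr e^{Z+W}$, $Y=0$ and $\tau_0=\tau$, with all states admissible. Then $\rho=e^{Z+W}$ and $u_0=\rho_0=e^{-L}$. Property (U1) follows from Fact~\ref{fact:lieb}, and (U2) from $J_\tau\preceq W+\tau$. Property (U3) follows from $\tr e^M\ge\tr[\Pi(I+M)]$. Now~\eqref{eq:refl} gives~\eqref{eq:master}.

\paragraph{The case $L>2\tau$: admissible states.}
Put $\tau_0=\tau+C_2$. The constants are chosen in the order $K$, $C_1$, $C_0$, $C_2$, $\tau_*$, $C_*$.

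For each integer $n\in[\tau_0,L+L^\delta/2]$, apply the induction hypothesis to the same martingale with the pair $(L+n,\,2n-n^\delta)$ in place of $(L,\tau)$. For large $\tau_*$ this pair is allowed, and its ratio is at most $(L/\tau+1)/1.9\le\frac45L/\tau$. Call the resulting process $H^{(n)}$. The reason for this shift is the identity
\[
J(2n,w+n)-2n-J(n,w)=\frac{n(w-n)^2}{(w+n)(w+3n)}\ge\frac n3\Big(\frac{w-n}{w+n}\Big)^2.
\]
Put $y_0=e^{-L}/L$. Call a state admissible if $Y\succeq y_0$ and, for all the above $n$,
\begin{align}\label{eq:adm}
\tfrac n3D_n^2+Z+J_n\preceq3n^\delta+e^nn^{-2}Y.
\end{align}
Let $Y_t=y_0+\sum_nn^2e^{-n}H_t^{(n)}$. By the identity and $\partial_\tau J\le\frac52$, the state $(S_t-2L,W_t,Y_t)$ is always admissible. Moreover,
\begin{align}\label{eq:Ycost}
\E\tr(Y_\infty-Y_0)\le C_*N\frac{e^{-L}}{\sqrt L}\sum_{n\ge\tau_*}n^3e^{-n^\delta}.
\end{align}
We take $U=\sup_{\rho\succeq0}F(\rho)\ge0$.

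\paragraph{Proving (U1).}
Fix an admissible state and a critical point $\rho\succ0$ of $F$. If $\tau_*^\delta\ge C_0$, the upper bound in Lemma~\ref{lem:grad} gives
\[
-(Z+J_n)\preceq Cn^\delta+C\omega(n-\Lambda)+B.
\]
With~\eqref{eq:adm}, this proves~\eqref{eq:ap} at the levels $n$. Rounding up extends it to all levels $u\in[\tau_0,L+L^\delta/2-1]$. At higher levels it holds because $u\lesssim e^uu^{-2}y_0$. The constant $C_1$ obtained in this way depends only on $K$. So, by Proposition~\ref{prop:drift} with $X=0$, every critical point is a nondegenerate local maximum.

Consider the flow $\frac d{dt}\log\rho=\nabla F(\rho)$, which strictly increases $F$ away from critical points. If $\xi$ is a unit eigenvector of $\Lambda$ with eigenvalue $\ell$, Lemma~\ref{lem:grad} gives
\begin{align}\label{eq:eig}
\la\xi,\nabla F\,\xi\ra=\la\xi,(Z+J_\ell+B)\xi\ra+m(\ell)+O(C_0),\qquad0\le\la\xi,B\xi\ra\le e^\ell\|Y\|.
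\end{align}
This is positive for large $\ell$ and negative for large $-\ell$. Hence each trajectory stays in a compact set, and so converges to a critical point. The basins of attraction are open and disjoint, and the cone is connected. Therefore the critical point is unique, and it is the global maximizer.

By the implicit function theorem, $U$ is locally the restriction of a smooth function, with $\nabla_ZU=\rho$, $\partial_WU=\partial_WF$ and
\[
\partial_Z^2U[X,X]=\max_R\big\{2\tr(XR)+\partial_\rho^2F[R,R]\big\}.
\]
Thus~\eqref{eq:drift} is the required differential inequality. The statement about $Y$ follows from $\Sigma_u\preceq I$.

\paragraph{Proving (U2).}
If $\Lambda\succeq\tau_0$, then $m(\Lambda)+\frac14(\Lambda-\tau_0)\succeq0$. The lower bound in Lemma~\ref{lem:grad} gives $Z+J_{\tau_0}\preceq CC_0$. Since $\partial_\tau J\ge\frac12$, it suffices to take $C_2=2CC_0$.

\paragraph{Proving (U3).}
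The initial state is scalar, so by uniqueness the maximizer is $\rho_0I$, and we may compute in dimension one. Put $\ell_1=L+\frac12\log(L/\tau_0)$. For $\ell\le\ell_1$, \eqref{eq:eig} gives $F'(e^{-\ell})\le\ell+m(\ell)-L+C$. The function $\ell+m(\ell)$ has slope between $\frac12$ and $C$, and it is at most $L+C$ at $\ell_1$. Therefore $\rho_0\lesssim e^{-\ell_1}$. Also $F(e^{-\ell})\le e^{-\ell}(\ell+m(\ell)-L+C)+\pi y_0$ for all $\ell$, by~\eqref{eq:F}. It follows that
\begin{align}\label{eq:init}
u_0+\rho_0\lesssim e^{-\ell_1}=\sqrt{\tau_0/L}\;e^{-L}.
\end{align}
In particular $\rho_0\le e^{-\tau_0}/4$ if $\tau_*$ is large.

For the lower bound use $U\ge F(\rho_0\Pi)$. At the initial state the right side is $u_0\tr\Pi$. Since $0\le\partial_wJ\le\frac52$, the $J$ term decreases by at most $C\rho_0\tr(\Pi V_t)$, and the $Y$ term does not decrease. Let $D_u^0$ be the initial, scalar, value of $D_u$. Then $0\preceq D_u^0-D_u\preceq V_t$ for $u\ge\tau_0$, and
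\[
\tr(\Pi D_u\Pi D_u)\ge(D_u^0)^2\tr\Pi-2\tr\big[\Pi(D_u^0-D_u)\big].
\]
So $K\Psi$ also decreases by at most $C\rho_0\tr(\Pi V_t)$. This proves (U3).

\paragraph{Closing the induction.}
By~\eqref{eq:refl}, \eqref{eq:Ycost} and~\eqref{eq:init},
\[
\E\tr H_\infty\le CN\sqrt{\tau/L}\;e^{\tau-L}\Big(1+C_*\sum_{n\ge\tau_*}n^3e^{-n^\delta}\Big),
\]
where $C$ depends on neither $\tau_*$ nor $C_*$. Choose $\tau_*$ so that the sum is at most $1/(2C)$, and then take $C_*\ge2C$.
\end{proof}

\section{Concentration inequalities}

We now state the tail bounds that follow from Theorem~\ref{thm:master}. Their proofs are in Appendix~\ref{app:cor}. For continuous paths there is no loss in the argument of the Gaussian tail.

\begin{corollary}[Gaussian tail for continuous matrix martingales]\label{cor:cont}
Let $S_t$ be a continuous self-adjoint matrix local martingale with $S_0=0$ and $\E\tr V_\infty<\infty$. For all $r,\sigma>0$,
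\[
\Pb\big(\exists\,t:\ \lmax(S_t)\ge r,\ \lmax(V_t)\le\sigma^2\big)\le C\Big[1+\tr\min\Big(\frac{r^2}{\sigma^4}\E V_\infty,I\Big)\Big]\,\bar\Phi\Big(\frac r\sigma\Big),
\]
where $C$ is universal.
\end{corollary}

\begin{corollary}[Freedman's inequality with the missing factor]\label{cor:disc}
Let $X_1,\dots,X_n$ be martingale differences whose values are compact self-adjoint operators on a separable Hilbert space, with $\|X_i\|\le c$. For all $r,\sigma>0$, with $N$ as in~\eqref{eq:N},
\[
\Pb\big(\exists\,i\le n:\ \lmax(S_i)\ge r,\ \lmax(V_i)\le\sigma^2\big)\le C(1+N)\,\bar\Phi\Big(\frac r{\sqrt{\sigma^2+\kappa cr}}\Big),
\]
where $C$ and $\kappa$ are universal.
\end{corollary}

Both bounds hold for $\|S\|$ in place of $\lmax(S)$ after doubling $C$. In the Cram\'er range $cr^3\le\sigma^4$, the second bound is at most a universal multiple of $(1+N)\bar\Phi(r/\sigma)$.

\section{Comparison to existing work: the optimal prefactor}

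The preceding bounds are attained, already by diagonal martingales. We normalize $\sigma=1$.

\begin{theorem}\label{thm:lower}
Let $z\ge1$ and $c>0$. In each case below there is a $d\times d$ martingale with increments bounded by $c$, with $V_n\preceq I$ almost surely, and with the stated properties. The constant $c_0>0$ is universal.
\begin{enumerate}
\item[(a)] Given $0\preceq A\preceq I$: $\E V_n\preceq A$ and $\Pb(\lmax(S_n)\ge z)\ge c_0\min\{1,\ \tr\min(z^2A,I)\,\bar\Phi(z)\}$.
\item[(b)] Given $d'\ge2$: $\tr V_n\le d'$ almost surely and $\Pb(\lmax(S_n)\ge z)\ge c_0\min\{1,\ \min(d,d'z^2)\,\bar\Phi(z)\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
An \emph{attempt} is a symmetric random walk with steps $\pm k^{-1/2}$ at the times $1/k,2/k,\dots,1$, stopped as soon as it falls below the line $zt/2-1/z$. Its quadratic variation equals its duration. By optional stopping, the expected duration is at most $3/z^2$ for large $k$.

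The attempt \emph{succeeds} if it ends above $z$. A Brownian bridge from $0$ to a point above $z$ avoids the line with probability at least $1-\exp(-2\cdot\frac1z\cdot\frac z2)=1-e^{-1}$. By Donsker's theorem, the success probability $p$ is at least $\bar\Phi(z)/2$ for large $k$.

For (a), diagonalize $A$. Independently in each coordinate $j$, make an attempt with probability $\min(1,z^2A_{jj}/3)$.

For (b), make attempts in one coordinate after another. Start a new attempt only if none has succeeded and the total duration so far is at most $d'-1$. By Markov's inequality, attempt $i\le d$ is started with probability at least
\[
1-(i-1)p-\frac{3(i-1)}{z^2(d'-1)}.
\]
This is at least $\frac12$ when $i-1\le\min\{1/(4p),\,z^2(d'-1)/12\}$. Summing the probabilities that attempt $i$ is started and succeeds proves the claim.
\end{proof}

Adding one coordinate that runs for a full unit of time makes $\|\E V_n\|=1$ in (b), so that $\E V_n$ has intrinsic dimension at most $d'+1$. Hence the prefactor of order $d'$, valid for independent sums \citep[Corollary 5.3]{mr2026}, is false for martingales. The table gives the worst-case order of the prefactor of $e^{-z^2/2}$ in the Cram\'er range, for $z\ge1$ and $d'\ge2$.

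\begin{center}
\begin{tabular}{ll}
\toprule
Result for martingales & Prefactor\\
\midrule
\citet{tropp2011} & $d$\\
\citet[Theorem 3.2]{minsker2017} & $\min(d,\ d'r/c)$\\
\citet[Theorem 7.1]{mr2026} & $\min(d,\ d'z^2)$\\
Corollary~\ref{cor:disc}, optimal by Theorem~\ref{thm:lower} & $\min(d/z,\ d'z)$\\
\bottomrule
\end{tabular}
\end{center}

We close with an informal account of how the potential departs from the trace exponential. The Gibbs formula reads $\tr e^{Z+W}=\max_\rho\tr\rho(Z+W+\Lambda+1)$. For scalars, the Gaussian tail corresponds to replacing $w+\ell$ by $2\sqrt{w\ell}-\frac12\log\ell$. The function $J$ agrees with $2\sqrt{w\ell}$ to third order at $w=\ell$, and its derivatives~\eqref{eq:dJ} are sums of two squares. The function $m$ supplies the logarithm. For matrices this substitution creates commutator errors. Where $D$ is small, the term $\Psi$ absorbs them. The induction shows that $D$ is large in only an exponentially small fraction of the relevant directions, and the term in $Y$ pays for those.

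\section{Conclusion}

Up to a universal constant, noncommutativity costs nothing in Freedman's inequality. The largest eigenvalue has a Gaussian tail, and diagonal martingales are extremal. Adaptivity does have a cost: a martingale can abandon an unpromising direction early and spend its variance elsewhere, which raises the intrinsic-dimension prefactor to $d'z$.

Two limitations remain. Our universal constants are very large, so the results determine the correct order and do not yet give practical confidence sets. Also, we do not obtain $\kappa=1/3$, so beyond the Cram\'er range the earlier bounds can be smaller than ours. Recovering the missing factor together with Bennett's exact exponent is a natural next problem for matrix martingales.

\appendix

\section{Proof of Proposition~\ref{prop:drift}}\label{app:drift}

\subsection{Notation and error budget}

We work in an eigenbasis of $\rho$, with eigenvalues $\rho_j=e^{-\ell_j}$, and use $\tau$ as the variable of integration. Put
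\[
x_{ij}=\ell_j-\ell_i,\qquad v_j=\tau-\ell_j,\qquad\nu_j=\nu(\ell_j),\qquad D_{(j)}=D_{\ell_j},\qquad\hat R_{ij}=R_{ij}/\sqrt{\rho_j}.
\]
We write $x$ and $v$ for $x_{ij}$ and $v_j$, so that $v_i=x+v$. Note that $\|D_\tau-D_{(j)}\|\lesssim|v|/\nu_j$.

For a function $f$, let $[f]$ be the matrix with entries $f(x_{ij})\hat R_{ij}$. A subscript $j$ on such a matrix denotes its $j$th column. With $\bar s_v(x)=\bar s(x+v)$,
\begin{align}\label{eq:Hcol}
\cH_\tau=2\sum_js(v)\,[\bar s_v]_j[\bar s_v]_j^*.
\end{align}
Let $\chi(x)=e^{-x^2/b^2}$, where the universal constant $b$ is fixed in Section~\ref{sec:elim}, and let $\tilde\chi(x)=\chi(x)e^{-x/2}$. The matrix $\gamma$ with entries $\chi(x_{ij})R_{ij}/\sqrt{\rho_i\rho_j}$ is self-adjoint. We put $G=\gamma\rho^{1/2}=[\tilde\chi]$. Define
\[
\fe_j=\sum_i|\hat R_{ij}|^2\bar s(x),\qquad\fg_j=\sum_i|\hat R_{ij}|^2\bar s(x)\min(x^2,|x|),\qquad\fh_j=2\int_\R\frac{e^\tau s(v)}{1+\tau^2}\big|Y^{1/2}[\bar s_v]_j\big|^2d\tau.
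\]
Let $\fE=\sum_j\nu_j^{-1-\delta}\fe_j$, $\fG=\sum_j\fg_j$ and $\fH=\sum_j\fh_j$. The term in $Y$ contributes exactly $-\fH$ to~\eqref{eq:hess}. Errors will be measured by
\[
\alpha_j^2=\min\big\{\fe_j,\ \nu_j^{\delta-1}\fe_j+\fg_j+\fh_j\big\},\qquad\beta_j^2=\min\big\{\fe_j,\ \nu_j^{-1/400}(\fg_j+\fh_j)\big\}+\nu_j^{-2}\fe_j.
\]
These satisfy $\sqrt{\fe_j}/\nu_j\le\beta_j\lesssim\alpha_j\le\sqrt{\fe_j}$. If $\ell_j<\tau_0$, all four quantities are comparable.

Let $\Xi=\sum_j(\nu_j^{-2\delta}\alpha_j^2+\nu_j^{2\delta}\beta_j^2)$. Treating bounded and large $\nu_j$ separately, and using $2\delta<1/400$, we get
\begin{align}\label{eq:budget}
\Xi\le\eta(\fG+\fH)+C_\eta\fE\qquad\text{for every }\eta>0.
\end{align}
We write $\equiv$ for equality up to $O(\Xi)$. Unless stated otherwise, implied constants may depend on $b$, $K$ and $C_1$, but not on $C_0$ or $\tau_0$. Put $\bar\alpha(\tau)^2=\sum_je^{-|v_j|/2}\alpha_j^2$, and define $\bar\beta(\tau)$ likewise. Since $\nu$ is $1$-Lipschitz and at least $1$, the weighted arithmetic--geometric mean inequality gives
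\[
\sum_j\alpha_j\beta_j\equiv0,\qquad\int_\R\bar\alpha(\tau)\bar\beta(\tau)\,d\tau\equiv0.
\]

\subsection{Using the hypothesis}

Let $\cK$ be the space of functions that are holomorphic on the strip $|\im\zeta|<\pi$, real on $\R$, and have finite norm
\[
\|f\|_\cK=\sup_{x,y}\,(\pi-|y|)^4\,|f(x+iy)|\,\bar s(x)^{-3/4}.
\]
Call $(f_v)_{v\in\R}$ a \emph{remainder family} if $\|f_v\|_\cK\lesssim e^{2|v|}$ and $|f_v(x)|\lesssim e^{-|v|/2}\min(1,|x|)\,\bar s(x)^{1/2}$ for real $x$. Every family called a remainder family below vanishes at $x=0$, and the two bounds then follow from
\[
|\bar s(x+iy)|\le\bar s(x)/\cos(y/2),\qquad\bar s(x+v)\le\min\big\{e^{|v|}\bar s(x),\ e^{(-v)_+/2}\bar s(x)^{1/2}\big\},
\]
and the Gaussian decay of $\chi$. The next lemma is the only place where~\eqref{eq:ap} is used.

\begin{lemma}\label{lem:col}
We have $|D_\tau G_j|\lesssim(1+|v|)\alpha_j$. For a remainder family,
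\[
|[f_v]_j|^2\lesssim e^{-|v|}\alpha_j^2,\qquad|D_\tau[f_v]_j|^2\lesssim e^{-|v|/2}\beta_j^2.
\]
In particular, a fixed $f\in\cK$ with $f(0)=0$ satisfies $|[f]_j|\lesssim\alpha_j$ and $|D_{(j)}[f]_j|\lesssim\beta_j$.
\end{lemma}

\begin{proof}
By definition $|[f_v]_j|^2\lesssim e^{-|v|}\min(\fe_j,\fg_j)$. All claims are therefore immediate if $\ell_j<\tau_0$, so let $\ell=\ell_j\ge\tau_0$.

\emph{Functions on the closed strip.} Suppose that $f$ is holomorphic near the closed strip, real on $\R$, and bounded on the strip by $M\bar s(x)^{3/2}$. Cauchy's formula for $f(\log\zeta)$ on the slit plane gives
\[
f(x)=\int_\R a(t)\,\bar s(x+t)\,dt,\qquad a(t)=-\tfrac1\pi\im f(-t+i\pi),\qquad|a(t)|\le Ms(t)^{3/2}.
\]
Put $\xi(t)=Y^{1/2}[\bar s_t]_j$. By Cauchy--Schwarz,
\[
e^\ell\ell^{-2}\big|Y^{1/2}[f]_j\big|^2=e^\ell\ell^{-2}\Big|\int a\,\xi\,dt\Big|^2\lesssim M^2\fh_j\int s(t)^2e^{-t}(1+t^2)\,dt\lesssim M^2\fh_j.
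\]
Partial fractions and the Plemelj formula give
\[
\bar s(x+t)f(x)=\re f(-t+i\pi)\,\bar s(x+t)-\mathrm{p.v.}\!\int\frac{a(t')\,\bar s(x+t')}{e^t-e^{t'}}\,e^{t'}dt'.
\]
So $Y^{1/2}\bS_{\ell+t}[f]_j$ is the sum of $O(Ms(t)^{3/2})\,\xi(t)$ and a multiple of the Hilbert transform of $a\xi$ in the variable $e^t$. Fact~\ref{fact:hmw}, applied to each coordinate, yields $\la[f]_j,B[f]_j\ra\lesssim M^2\fh_j$. Now~\eqref{eq:ap} at $\tau=\ell$ gives
\begin{align}\label{eq:hardy}
\ell\,|D_{(j)}[f]_j|^2\lesssim\sum_i|\hat R_{ij}|^2f(x)^2\big(\ell^\delta+\omega(x)\big)+M^2\fh_j.
\end{align}
Taking $f=\tilde\chi$, and using $\nu_j\le\ell$ and $\|D_\tau-D_{(j)}\|\lesssim|v|/\nu_j$, proves the first claim.

\emph{Approximation.} Let $\|f\|_\cK\le1$ and $f(0)=0$, and put $\eta=\ell^{-1/20}$. Convolve $f$ with the centered Gaussian density of variance $\eta^2$, and multiply by $\bar s((x+\log\eta)/2)^2$. Call the result $f_1$, and let $f_2=f_1-f_1(0)\chi$.

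We may shift the contour of the convolution to any line $|\im\zeta|\le\pi-\eta$. This shows that~\eqref{eq:hardy} applies to $f_2$ with $M\lesssim\eta^{-5}$. On the real line, the convolution changes $f$ and $f'$ by $O(\eta^2\bar s^{3/4})$, and the cutoff changes them by $O(\eta^{1/4}\bar s^{1/2})$. Hence
\[
|f-f_2|\lesssim\eta^{1/4}\min(1,|x|)\,\bar s^{1/2},\qquad|f_2|\lesssim\min(1,|x|)\,\bar s^{3/4}.
\]
Use $\|D_{(j)}\|\le1$ for $f-f_2$, and~\eqref{eq:hardy} for $f_2$. This gives
\[
|D_{(j)}[f]_j|^2\lesssim(\eta^{1/2}+\ell^{\delta-1})\fg_j+\eta^{-10}\ell^{-1}\fh_j\lesssim\nu_j^{-1/40}(\fg_j+\fh_j).
\]
For a remainder family, $|D_\tau[f_v]_j|^2$ is thus bounded by multiples of both $e^{4|v|}\nu_j^{-1/40}(\fg_j+\fh_j)$ and $e^{-|v|}\min(\fe_j,\fg_j)$. Their geometric mean with weights $\frac1{10}$ and $\frac9{10}$, together with the second bound, proves the lemma.
\end{proof}

We will also use the functions $y_v=\bar s_v-\bar s(v)\tilde\chi$ and $\tilde y_v=s'(\cdot+v)-s'(v)\tilde\chi$. Both $s'(v)y_v$ and $s'(v)\tilde y_v$ are remainder families. Direct integration gives
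\begin{align}\label{eq:y}
\int s(v)\,y_v(x)^2dv\lesssim\bar s(x)\min(x^2,|x|),\qquad\int\big(s'(v)\,y_v(x)^2+s(v)\,\tilde y_v(x)^2\big)dv\lesssim\bar s(x)\min(x^2,1).
\end{align}

\subsection{Eliminating $X$}\label{sec:elim}

\paragraph{Completing squares.}
By~\eqref{eq:dJ} and~\eqref{eq:dD},
\[
\partial_WF[X^2]=\tfrac12|X\rho^{1/2}|^2+\tfrac12\int\big|XP_\tau A_\tau(I+\Theta_\tau)^{1/2}\big|^2d\tau,\qquad\Theta_\tau=\frac{2K\one_{\tau\ge\tau_0}}\tau\,\Sigma_\tau D_\tau\Sigma_\tau,
\]
and $\|\Theta_\tau\|\le\frac12$. The diagonal entries of $A_\tau$ are $\sqrt{\rho_js'(v)}$.

Let $k(x)=\int2s'(v)\bar s(x+v)\,dv$. Then $k\in\cK$ and $k(x)+k(-x)=2$. Let $\Gamma_\tau$ have columns $\sqrt{s'(v)}\,[\chi k]_j$. Split $\Gamma_\tau A_\tau=R_\tau+\Omega_\tau$ into its self-adjoint and skew-adjoint parts, whose entries are
\[
z^\pm(x,v)R_{ij},\qquad z^\pm(x,v)=\tfrac12\chi(x)\big(k(x)s'(v)\pm k(-x)s'(x+v)\big).
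\]
Define
\[
M=[2k-\chi k]+\int D_\tau R_\tau\rho^{-1/2}d\tau,\qquad M^\tau=\Gamma_\tau-D_\tau\Omega_\tau A_\tau^{-1}.
\]
Then $M^\tau A_\tau P_\tau=R_\tau P_\tau+P_\tau\Omega_\tau P_\tau$, and the last term is skew-adjoint. Also $\re([k]\rho^{1/2})=R$ and $\re([\chi k]\rho^{1/2})=\int R_\tau d\tau$. Therefore
\[
2R=\re\Big(M\rho^{1/2}+\int M^\tau A_\tau P_\tau\,d\tau\Big).
\]
Pairing this with $X$ and completing the squares gives
\begin{align}\label{eq:squares}
2\tr(XR)-\partial_WF[X^2]\le\tfrac12|M|^2+\tfrac12\int\big|M^\tau(I+\Theta_\tau)^{-1/2}\big|^2d\tau\equiv\tfrac12|M|^2+\tfrac12\int|M^\tau|^2d\tau.
\end{align}
To justify the last step, note that the columns of $\Omega_\tau A_\tau^{-1}$ come from the remainder family $z^-/\sqrt{s'(v)}$. The columns of $\Sigma_\tau\Gamma_\tau^*$ are $s(v)\sqrt{s'(v)}\,G_j+O(e^{-|v|/2}\alpha_j)$. By Lemma~\ref{lem:col},
\[
|M^\tau\Sigma_\tau D_\tau|\le|D_\tau\Sigma_\tau\Gamma_\tau^*|+|\Omega_\tau A_\tau^{-1}|\lesssim\bar\alpha.
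\]
Since $|M^\tau|/\tau\lesssim\bar\beta$ for $\tau\ge\tau_0$, removing $\Theta_\tau$ changes the integrand by at most $2|M^\tau||M^\tau\Theta_\tau|\lesssim\bar\alpha\bar\beta$.

\paragraph{The term in $T$.}
Put $z^\circ(x,v)=2s'(v)\bar s(x+v)$. By~\eqref{eq:Hcol} and Jensen's inequality for the density $h$,
\begin{align}\label{eq:jensen}
\int\tr(T_\tau\cH_\tau)\,d\tau\ge\tfrac12\int\tr\cH_\tau\,d\tau+\tfrac12|M'|^2,\qquad M'_j:=\int(I+D_\tau)[z^\circ(\cdot,v)]_j\,d\tau.
\end{align}
Moreover,
\[
\int\tr\cH_\tau\,d\tau=|[k]|^2+\sum_{i,j}|\hat R_{ij}|^2\mu(x),
\]
where $\mu(x)$ is the variance of $\bar s(x+v)/\bar s(v)$ when $v$ has density $h$. This variance is positive for $x\ne0$, has order $x^2$ near $0$, and has order $|x|$ as $x\to-\infty$. The summands of $\fG$ are symmetric in $(i,j)$. Hence $\sum|\hat R_{ij}|^2\mu(x)\ge4c_0\fG$ for a universal $c_0>0$. As $|[(1-\chi)k]|^2\le C\fG/b$ for a universal $C$, we can fix $b$ so that this is at most $c_0\fG$.

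\paragraph{Freezing $D$.}
For $\ell_j\ge\tau_0$, \eqref{eq:dD} gives
\[
D_\tau=D_{(j)}-\frac v{2\ell_j}\big(I-D_{(j)}^2\big)+O\big(v^2/\ell_j^2\big)\qquad\text{for all }v.
\]
The kernels $z^+$, $z^-$ and $z^\circ$ are $O(e^{-|v|/2}\bar s(x)^{1/2})$. Their integrals in $v$ are $\chi$, $\chi(k-1)$ and $k$, respectively. Their first moments in $v$ are smooth in $x$, and at $x=0$ they equal $0$, $0$ and $-1$. Put $\iota_j=\one_{\ell_j\ge\tau_0}/(2\ell_j)$. For every $j$ we obtain
\begin{align*}
M_j&=[2k-\chi k]_j+D_{(j)}[\chi]_j+O(\alpha_j/\nu_j),\\
M'_j&=[k]_j+D_{(j)}[k]_j+\iota_jG_j+O(\alpha_j/\nu_j).
\end{align*}
In the same way, using $|D_\tau\Omega_\tau A_\tau^{-1}|\lesssim\bar\beta$,
\[
\int|M^\tau|^2d\tau\equiv|[\chi k]|^2-2\re\sum_j\big\la[\chi k]_j,D_{(j)}[\chi(k-1)]_j\big\ra.
\]
Let
\[
\Delta=\re\sum_j\big\la[\chi(k-1)]_j,\,D_{(j)}G_j\big\ra.
\]
If $f,g\in\cK$ and $f(0)=g(0)=1$, Lemma~\ref{lem:col} shows that, up to $O(\alpha_j\beta_j)$,
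\[
\re\la[f]_j,D_{(j)}[g]_j\ra=\re\la[f+g-\tilde\chi]_j,D_{(j)}G_j\ra,\qquad|D_{(j)}[f]_j|^2=|D_{(j)}G_j|^2.
\]
Expanding the squares therefore gives
\[
\int|M^\tau|^2d\tau\equiv|[\chi k]|^2-2\Delta,\qquad|M|^2-|M'|^2\equiv|[2k-\chi k]|^2-|[k]|^2-2\Delta-2\sum_j\iota_j|G_j|^2.
\]
Combine this with~\eqref{eq:squares}, \eqref{eq:jensen} and the identity $\chi^2+(2-\chi)^2-2=2(1-\chi)^2$. The result is
\begin{align}\label{eq:step1}
2\tr(XR)-\partial_WF[X^2]-\int\tr(T_\tau\cH_\tau)\,d\tau\le-c_0\fG-\sum_j\iota_j|G_j|^2-2\Delta+O(\Xi).
\end{align}

\subsection{The scalar weight}

The term in $\iota_j$ pays for the logarithm in $m$. Insert $[\bar s_v]_j=\bar s(v)G_j+[y_v]_j$ into~\eqref{eq:Hcol}, take the trace, and integrate against $d\tau/(2\tau)$ over $\tau\ge\tau_0$. The square of the first part gives $\iota_j|G_j|^2+O(\fe_j/\nu_j^2)$. The cross term is $O(\alpha_j\beta_j)$, because $1/\tau\lesssim(1+|v|)/\nu_j$. The square of the second part is $O(\fg_j/\tau_0)$ by~\eqref{eq:y}.

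Next, symmetrizing in $(i,j)$ shows that $\tr\cH_\tau\ge\sum_{i,j}s'(v)\bar s(x+v)|\hat R_{ij}|^2$. Keeping only $v\in[-1,0]$ gives $\int\nu(\tau)^{-1-\delta}\tr\cH_\tau\,d\tau\ge\fE/6$. Hence
\begin{align}\label{eq:step2}
-\int m'(\tau)\tr\cH_\tau\,d\tau\le\sum_j\iota_j|G_j|^2-\frac{C_0}6\fE+O(\Xi+\fG/\tau_0).
\end{align}

\subsection{The commutator}

Let $\varphi=s^2$. We also write $\varphi$ and $\varphi'$ for the diagonal matrices with entries $\varphi(v_j)$ and $\varphi'(v_j)$, and we abbreviate $D=D_\tau$. Define
\[
\cC=\int_{\tau_0}^\infty e^{-\tau}\sum_{i,j}\varphi'(v_i)\varphi'(v_j)\,\big|(D\gamma-\gamma D)_{ij}\big|^2d\tau.
\]
We show that $\cC$ controls $\Delta$, and that the Hessian of $\Psi$ supplies $-\cC$.

\paragraph{Bounding $\Delta$.}
The matrix $\Omega$ with entries $\chi(x)(k(x)-1)R_{ij}$ is skew-adjoint, and $\Delta=\re\sum_{i,j}\overline{\Omega_{ij}}\,(D_{(j)}\gamma)_{ij}$. Let $p_{ij}(\tau)=e^{-\tau}\varphi'(v_i)\varphi'(v_j)/q_{ij}$, where $q_{ij}$ is chosen so that $\int_\R p_{ij}\,d\tau=1$. The function $e^{-u/2}\varphi'(u)$ is comparable to $e^{-3|u|/2}$, so
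\[
q_{ij}\gtrsim\sqrt{\rho_i\rho_j}\;e^{-3|x|/2},\qquad p_{ij}\lesssim e^{3|x|-3|v|}.
\]
Insert $\int p_{ij}\,d\tau$ into $\Delta$, replace $D_{(j)}$ by $D_\tau$, and discard the range $\tau<\tau_0$. Each of the last two steps costs $O(\alpha_j\beta_j)$ in column $j$. The matrix $(p_{ij}\Omega_{ij})$ is still skew-adjoint, so only the skew-adjoint part of $D\gamma$ contributes. By Cauchy--Schwarz,
\begin{align}\label{eq:step3}
2|\Delta|\le\Big(\sum_{i,j}\frac{|\Omega_{ij}|^2}{q_{ij}}\Big)^{1/2}\cC^{1/2}+O(\Xi)\le C_b\sqrt{\fG\,\cC}+O(\Xi),
\end{align}
where $C_b$ depends only on $b$.

\paragraph{The Hessian of $\Psi$.}
Let dots denote derivatives of $\Sigma_\tau^2$ in the direction $R$. Then
\[
\partial_\rho^2\Psi[R,R]=2\int_{\tau_0}^\infty e^{-\tau}\big[\tr(\dot\varphi D\dot\varphi D)+\tr(\ddot\varphi D\varphi D)\big]d\tau.
\]

For the first term, $e^{-\tau/2}\dot\varphi=E+E^*$, where $E$ has columns $e^{v/2}s'(v)[\bar s_v]_j$. Let $E_0=e^{-\tau/2}\gamma\varphi'$, whose columns are $e^{-v/2}\varphi'(v)G_j$. The matrices $E_1=E-E_0/2$ and $E_0^*-E_0$ come from the remainder families
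\[
e^{v/2}s'(v)\,y_v\qquad\text{and}\qquad e^{-v/2}\big(\varphi'(\cdot+v)-\varphi'(v)\big)\tilde\chi.
\]
Thus $e^{-\tau/2}\dot\varphi=E_0+E_2+E_1^*$, with $E_2=E_1+(E_0^*-E_0)/2$. By Lemma~\ref{lem:col}, the norms $|DE_0|$, $|DE_0^*|$, $|E_1|$ and $|E_2|$ are $O(\bar\alpha)$, while $|DE_1|$ and $|DE_2|$ are $O(\bar\beta)$. Therefore
\begin{align}\label{eq:first}
e^{-\tau}\tr(\dot\varphi D\dot\varphi D)=e^{-\tau}\re\tr(\gamma\varphi'D\gamma\varphi'D)+O(\bar\alpha\bar\beta).
\end{align}

For the second term, write $(\xi,\xi')_\tau=\re\la D\xi,\varphi D\xi'\ra$. From $\ddot\varphi=2\dot\Sigma_\tau^2+2\re(\Sigma_\tau\ddot\Sigma_\tau)$ and~\eqref{eq:Hcol},
\[
e^{-\tau}\tr(\ddot\varphi D\varphi D)=\sum_j\Big\{2s'(v)\big([\bar s_v]_j,[\bar s_v]_j\big)_\tau-4s(v)\big([s'(\cdot+v)]_j,[\bar s_v]_j\big)_\tau\Big\}.
\]
Substitute $\bar s_v=\bar s(v)\tilde\chi+y_v$ and $s'(\cdot+v)=s'(v)\tilde\chi+\tilde y_v$. Three kinds of terms arise.
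\begin{itemize}
\item The terms linear in $(y_v,\tilde y_v)$ carry a coefficient $O(s'(v))$. By Lemma~\ref{lem:col} they integrate to $O(\alpha_j\beta_j)$.
\item The quadratic terms are $2s'(v)([y_v]_j,[y_v]_j)_\tau-4s(v)([\tilde y_v]_j,[y_v]_j)_\tau$. Over $|v|\le v_0$ they integrate to at most $C_{v_0}\beta_j^2$. Over $|v|>v_0$ we use $\|D\|\le1$, Cauchy--Schwarz and~\eqref{eq:y}. As $v_0\to\infty$, the second integral in~\eqref{eq:y}, restricted to $|v|>v_0$, is $o(1)\,\bar s(x)\min(x^2,|x|)$ uniformly in $x$. This follows from~\eqref{eq:y} for large $|x|$, and from exponential decay in $v$ for bounded $x$. So this range contributes at most $\eta\fg_j$ if $v_0=v_0(\eta)$ is large.
\item The remaining term is $h'(v)(G_j,G_j)_\tau$, which we integrate by parts in $\tau$. The boundary term is $O(e^{-|\ell_j-\tau_0|}\fe_j)=O(\beta_j^2)$. Differentiating $D$ gives $O(\alpha_j\beta_j)$. Differentiating $\varphi$ gives the integrand
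\[
-\sum_jh(v)\la DG_j,\varphi'DG_j\ra=-e^{-\tau}\tr(\gamma\varphi'\gamma D\varphi'D).
\]
\end{itemize}
The integrand of $\cC$ equals $2e^{-\tau}\big[\tr(\gamma\varphi'\gamma D\varphi'D)-\re\tr(\gamma\varphi'D\gamma\varphi'D)\big]$. Together with~\eqref{eq:first}, this proves that
\begin{align}\label{eq:step4}
\partial_\rho^2\Psi[R,R]\le-\cC+\eta\fG+C_\eta\Xi\qquad\text{for every }\eta>0.
\end{align}

\subsection{Adding up}

By~\eqref{eq:hess}, \eqref{eq:step1}, \eqref{eq:step2}, \eqref{eq:step3} and~\eqref{eq:step4}, the left side of~\eqref{eq:drift} minus its right side is at most
\[
-c_0\fG+C_b\sqrt{\fG\,\cC}-K\cC-\fH-\frac{C_0}6\fE+\Big(K\eta+\frac C{\tau_0}\Big)\fG+C_\eta\Xi.
\]
Take $K=\max(1,C_b^2/c_0)$, so that $C_b\sqrt{\fG\,\cC}-K\cC\le c_0\fG/4$. This choice does not involve $C_1$. Next take $\eta$ small and $\tau_0$ large, so that $K\eta+C/\tau_0\le c_0/4$. By~\eqref{eq:budget}, $C_\eta\Xi\le c_0\fG/2+\fH+C\fE$. For $C_0$ large the total is therefore at most $-\fE$, which is negative unless $R=0$. \qed

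\section{Proofs of corollaries}\label{app:cor}

\subsection{Proof of Corollary~\ref{cor:cont}}

Stop the process when $\lmax(V_t)$ first exceeds $\sigma^2$, and multiply it by $r/\sigma^2$. With $z=r/\sigma$, the new martingale has quadratic variation at most $z^2$, and the threshold becomes $z^2$. Put $L=z^2/2+1$. If $L<\tau_*+2$, the claim is trivial for large $C$. Otherwise apply Theorem~\ref{thm:master} with $\tau=\tau_*$. If the threshold $2L-2$ is reached at time $t$, then $\lmax(H_t)\ge\tau_*/2-2\ge1$. By Markov's inequality this has probability at most
\[
\E\tr H_\infty\lesssim Ne^{-L}/\sqrt L\lesssim N\,\bar\Phi(z).
\]
Stopping does not increase $N$, so the corollary follows. \qed

\subsection{Proof of Corollary~\ref{cor:disc}}

It suffices to treat matrices. Indeed, for finite-rank projections $\Pi\uparrow I$ we have $(\Pi X_i\Pi)^2\preceq\Pi X_i^2\Pi$, and $\Pi S_i\Pi\to S_i$ in norm. Compression does not increase $N$, so we can apply the matrix result at thresholds increasing to $r$.

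Since $V$ is predictable, we may stop the martingale and assume that $V_n\preceq\sigma^2$. It then remains to bound $p=\Pb(\lmax(S_n)\ge r)$. Put $z=r/\sigma$ and $\varepsilon=cr/\sigma^2$. We may assume $z\ge4$. Let $\varepsilon_0$ be a small universal constant.

\paragraph{Large increments.}
Suppose $\varepsilon>\varepsilon_0$, and take $\theta=c^{-1}\log(1+\varepsilon)$. Then $\psi(\theta)\le r^2/\sigma^4$, and Facts~\ref{fact:lieb} and~\ref{fact:mr} give
\[
p\le2(1+N)\exp\Big(-\frac{z^2}{2(1+\varepsilon/3)}\Big)\le2(1+N)\exp\Big(-\frac{z^2}{1+\kappa\varepsilon}\Big)
\]
for $\kappa\ge1+1/\varepsilon_0$. This suffices, because $e^{-x^2}\lesssim\bar\Phi(x)$.

\paragraph{Embedding.}
Suppose $\varepsilon\le\varepsilon_0$. We replace step $i$ by a sequence of \emph{trials}. A trial draws a matrix $X$ from the conditional law of $X_i$ given the past, and then runs $X$ times an independent Brownian motion until the latter leaves $(-\varepsilon,1)$. Let $\zeta$ be the exit time. Let $\mathcal S$ be the event of exit at $1$, which we call success. The standard exit formulas give
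\[
\Pb(\mathcal S)=\frac\varepsilon{1+\varepsilon},\qquad\E\zeta=\varepsilon,\qquad\E e^{\zeta/4}=\frac{\cos\big((1-\varepsilon)/\sqrt8\big)}{\cos\big((1+\varepsilon)/\sqrt8\big)}=1+O(\varepsilon).
\]
At the first success, declare its matrix to be $X_i$, sample any remaining information of step $i$, and go to the next step. This reproduces the law of the original process. Concatenating all trials gives a continuous local martingale. Its terminal value and quadratic variation are
\[
\tilde S=S_n-\varepsilon\sum_{\text{failures}}X,\qquad\tilde V=\sum_{\text{trials}}\zeta X^2,
\]
and $\E\tilde V=(1+\varepsilon)\E V_n$.

Condition on the original process, and let $\xi$ be a top unit eigenvector of $S_n$. The failed matrices are conditionally independent and centered, and each step has $1/\varepsilon$ of them on average. So $\la\xi,(\tilde S-S_n)\xi\ra$ is centered, with variance at most $\varepsilon\sigma^2$. By Chebyshev's inequality,
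\begin{align}\label{eq:cheb}
\tfrac34\,p\le\Pb\big(\lmax(\tilde S)\ge r-2\sigma\sqrt\varepsilon\big).
\end{align}

\paragraph{Controlling $\tilde V$.}
For a trial in step $i$, put $Q=\E_{i-1}X_i^2$, $a=\varepsilon/c^2$ and $Z=a\big(\zeta X^2-(1+\eta)\one_{\mathcal S}Q\big)$, where $\eta\le1$ is chosen below. Then
\[
\|Z\|\le\varepsilon(\zeta+2),\qquad Z^2\preceq2a\varepsilon\big(\zeta^2X^2+4\one_{\mathcal S}Q\big).
\]
Since $e^Z\preceq I+Z+e^{\|Z\|}Z^2$, the conditional expectation of $e^Z$ given the earlier trials is at most
\[
I-\frac{a\varepsilon(\eta-\varepsilon)}{1+\varepsilon}\,Q+Ca\varepsilon^2Q.
\]
This is at most $I$ if $\eta=C'\varepsilon$ for a universal $C'\ge2$, and $\eta\le1$ if $\varepsilon_0$ is small.

The sum of all the $Z$ is $M=a(\tilde V-(1+\eta)V_n)$. By Fact~\ref{fact:lieb} and Fatou's lemma, $\E\tr e^M\le d$. Also $-\E M=a(\eta-\varepsilon)\E V_n$ and $a\eta=C'r^2/\sigma^4$. Fact~\ref{fact:mr} gives
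\[
\Pb\big(\lmax(\tilde V)>(1+2\eta)\sigma^2\big)\le\Pb\big(\lmax(M)\ge C'z^2\big)\lesssim(1+N)e^{-z^2}.
\]
Combining this with~\eqref{eq:cheb} and Corollary~\ref{cor:cont}, we get $p\lesssim(1+N)\bar\Phi(z')$ for $z'=(z-2\sqrt\varepsilon)/\sqrt{1+2\eta}$. Finally $4z\sqrt\varepsilon\le2\varepsilon z^2+2$, so $z'^2\ge z^2/(1+\kappa\varepsilon)-2$ for a universal $\kappa$. Hence $\bar\Phi(z')\lesssim\bar\Phi(z/\sqrt{1+\kappa\varepsilon})$, as required. \qed

\end{document}
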